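# Bit Rates of Decentralized $\mathcal L_2$-Gain Control under Common Interference, and van der Waerden Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized event-triggered controllers save bandwidth by comparing each reading with a local threshold. We compare them with the least average bit rate at which any deterministic implementation guarantees an $\mathcal L_2$-gain $\gamma$. The plant is linear and discrete-time, all states are disturbed, all states and inputs are penalized, and the sensors share an interference of strength $M$. As $M\to\infty$, the least rate stays bounded if $\gamma$ is above a computable $\mathcal H_\infty$ level and diverges if $\gamma$ is below it. Between this level and the corresponding one for co-located sensors, schemes with convex quantization cells need $\Theta(\log M)$ bits per sample. In the same range, $O(\sqrt{\log M})$ bits suffice for rational sensor matrices that admit a sign-indefinite quadratic certificate. For $N$ sensors with equally spaced gains, the least rate in this range has order $\log\chi_N(M)$, where $\chi_N(M)$ is the number of colours needed to colour $\{1,\dots,M\}$ without a monochromatic $N$-term arithmetic progression. For first-order plants we also find the leading constant, except at the gains where it jumps. Thus no formula given by the logarithm of a semialgebraic function describes the decentralized rate within a constant factor. The factor lost by convex schemes remains arbitrarily large under sufficiently small sensor noise.

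## 1. Introduction

When the sensors of a control loop are spread over a plant and share a wireless channel, every bit costs bandwidth and battery life. Our starting point is [1], where Fu and Mazo combine the local event conditions of [2], the periodic sampling of [3] and the zooming quantizer of [4]. Each sensor stays silent while its reading is within a threshold of its last transmitted value, and otherwise reports by how many thresholds it has moved. A linear matrix inequality (LMI) certifies an $\mathcal L_2$-gain with respect to a small set. Such a design leaves open how many bits are necessary, and whether local thresholds come close to that number.

In [5], Matveev and Savkin express the rates that several sensors need for stabilization through determinants. In [6], Kostina and Hassibi use Riccati equations and determinants to bound the rate of one encoder under random noise. Li, Tanaka and Kim [7] give lower bounds for several encoders under Gaussian noise. For worst-case disturbances, Martins [8] shows that finite-set feedback cannot give an unstable plant a finite gain, so messages must have variable length. In [9], Malik, Kostina and Hassibi study the rate for $\mathcal H_\infty$ performance with one encoder and an uncertain initial state. In [10], Antunes and Hespanha bound the number of transmissions of one sensor.

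We show that with several sensors and worst-case disturbances the least rate is not, in general, of this algebraic kind. We consider a strong interference that can be cancelled by combining readings, as in differential measurement. Under the regularity conditions of Assumption 4, we obtain three results.

- We locate the gain below which the rate cannot stay bounded as the interference grows. Below it, every scheme with convex cells, including that of [1], pays a logarithmic price (Theorem 8).
- For rational sensors with a quadratic certificate, a non-convex event condition pays only the square root of that price (Theorem 9).
- For sensors with equally spaced gains, matching bounds identify the rate with the logarithm of an inverse van der Waerden number (Theorem 10).

Several tools come from other fields. Chandra, Furst and Lipton [11] linked one-shot multiparty protocols to progression-free colourings. Summing squares of digits is Behrend's idea [12], and explicit protocols based on it appear in [13]. Transmitting residues is standard in distributed compression [14]. Lemma 5 is a variant of Arveson's distance formula [15], an adversary that exploits long silences is used in [10], and the digit argument for noisy sensors follows [16]. The contribution here is to show that these combinatorial quantities govern a feedback loop with real, unbounded signals, in which both bits and performance may be averaged over time.

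## 2. Preliminaries and problem definition

Logarithms have base 2. We write $|\cdot|$ for the Euclidean norm and $\|z\|_t^2:=\sum_{k<t}|z(k)|^2$. Floors and residues of vectors are taken entrywise. The letter $c$ and the symbols $O,\Theta$ stand for positive constants that may depend on the plant matrices, on $N$ and on $\gamma>0$, but not on $M$ or $\nu$.

At the sampling times, the plant and its $N$ sensors are given by
$$
\begin{aligned}
x(k+1)&=Ax(k)+Bu(k)+Ew(k),\\
y_i(k)&=C_ix(k)+D_iw(k)+MF_id(k)+\nu v_i(k),\qquad i=1,\dots,N,\\
z(k)&=\bar Cx(k)+\bar Du(k).
\end{aligned}\tag{1}
$$
Here $x\in\mathbb R^n$, the readings $y_i$ may be vectors, and $\omega:=(w,d,v)$ is the disturbance. The integer $M\ge2$ is the strength of the interference $d\in\mathbb R^{n_d}$. The level $\nu\in[0,1]$ of additional noise is zero except in Lemmas 6 and 7 and Section 4. Dropping the index $i$ means stacking over all sensors.

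**Definition 1.** In an *implementation*, the sensors write a finite string of bits on a common channel at each sampling time.

- The earlier bits determine who sends next, or that the current string has ended.
- Each bit is a function of the earlier bits and of the sender's readings so far.
- The input $u(k)$ is a function of all bits up to and including time $k$.

These rules are deterministic and may depend on $k$. The implementation has *gain at most $\gamma$* if, for some finite function $\delta$,
$$\|z\|_t\le\delta(x(0))+\gamma\|\omega\|_t\quad\text{for all }t,\ x(0),\ \omega.$$
Its *rate* is the supremum, over $x(0)$ and bounded $\omega$, of the upper limit of the average number of bits per sample.

Broadcasts by the controller are functions of the bits and are therefore free. Encoding each sensor's choice between silence and transmission adds at most $N$ to the rate.

**Definition 2.** An implementation is *convex* if, for each sensor $i$ and each record of bits through a time $k$, the histories $(y_i(0),\dots,y_i(k))$ for which sensor $i$ would send its bits in that record form a convex set.

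The mechanism of [1] is convex, since each message confines a reading to an interval determined by earlier messages. So are uniform, logarithmic and zooming quantizers, also when preceded by linear filters or predictors.

**Problem 3.** For fixed $\gamma$, determine the infimum $R(M)$ of the rates of implementations with gain at most $\gamma$, and the infimum $R_{\rm c}(M)$ over convex ones.

Choose matrices with $\ker H_i=\operatorname{im}F_i$ and $\ker H=\operatorname{im}F$. For $\nu=0$, define the following infima of the gain from $w$ to $z$ over internally stabilizing unquantized controllers, with $\inf\emptyset=\infty$:

- $\gamma_{\rm loc}$, over linear time-invariant (LTI) controllers with input $(H_1y_1,\dots,H_Ny_N)$, so that each sensor cancels $d$ on its own;
- $\gamma_{\rm cen}\le\gamma_{\rm loc}$, over LTI controllers with input $Hy$;
- $\gamma_\tau$, over the laws $u(j\tau+l)=K_lx(j\tau)$, $0\le l<\tau$.

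These are standard $\mathcal H_\infty$ problems, and none involves $M$.

We call the sensors an *array* if $N\ge2$ and, for some signal $s=C_sx+D_sw\in\mathbb R^{n_d}$,
$$y_i=(i-1)s+Md+\nu v_i.\tag{2}$$
For an array, $\gamma_{\rm loc}$ is the open-loop gain (infinite if $A$ is not Schur), and $\gamma_{\rm cen}$ is the optimal gain with measurement $s$.

Let $\chi_N(L)$ be the least number of colours for $\{1,\dots,L\}$ with no monochromatic non-constant $N$-term arithmetic progression. Let $r_N(L)$ be the largest size of a subset with no such progression. Van der Waerden's theorem states that $\chi_N(L)\to\infty$ [17]. Moreover,
$$\chi_N(mL)\le m\chi_N(L),\qquad \frac{L}{r_N(L)}\le\chi_N(L)\le \frac{cL\log L}{r_N(L)}\quad(L\ge2).\tag{3}$$
For the first bound, colour $a\in\{0,\dots,mL-1\}$ by its residue modulo $m$ together with the colour of $\lfloor a/m\rfloor+1$. The other two follow from the pigeonhole principle and from covering by random translates [11].

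## 3. Bit rate and $\mathcal L_2$-gain analysis

**Assumption 4.** $[\bar C\ \bar D]$ has full column rank, $E$ has full row rank, and $ED^{\mathrm T}=0$.

We begin with the tools for lower bounds. An *attack* with delay $\rho\ge1$ and length $T\ge\rho$ is a sequence $\bar w(0),\dots,\bar w(T-1)$ such that, from $x(0)=0$,
$$\|z\|_T^2-\gamma^2\|\bar w\|_T^2\ge1\quad\text{for every }u\text{ with }u(0)=\dots=u(\rho-1)=0.\tag{4}$$
For $k<\rho$, put $\bar y_i(k):=C_ix(k)+D_i\bar w(k)$ along this trajectory. The attack is *hidden* if there are $p_1,\dots,p_N\in\mathbb R^{\rho n_d}$ with $\bar y_i(k)=F_ip_i(k)$ for all $i$ and $k<\rho$. Each sensor can then mistake the attack for interference, although different sensors need different explanations.

**Lemma 5.** Let Assumption 4 hold.

(a) If $\gamma<\gamma_{\rm loc}$, there is a hidden attack.

(b) If $\gamma<\gamma_\rho$, there is an attack with delay $\rho$.

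Fix a hidden attack, and let $\mathbb B$ be the closed unit ball of $\mathbb R^{\rho n_d}$. A colouring of $\mathbb B$ is *confused at amplitude $\lambda$* if there are $2N$ points $d_i^\pm\in\mathbb B$ of one colour, two points $d^\pm\in\mathbb B$, and sequences $v^\pm$ with $\gamma^2|v^\pm|^2\le\lambda^2/2$, such that
$$\pm\lambda\bar y_i(k)+MF_id^\pm(k)+\nu v_i^\pm(k)=MF_id_i^\pm(k)\quad\text{for all }i,\ k<\rho.\tag{5}$$
The points need not be distinct. Equation (5) holds with $v^\pm=0$ if $d_i^\pm=d^\pm\pm\lambda p_i/M$.

**Lemma 6.** Let $g\ge1$, $\ell\ge0$ and $\bar\lambda<\infty$. Suppose that every colouring of $\mathbb B$ with at most $2^\ell$ colours is confused at some amplitude in $[2\gamma g,\bar\lambda]$. Then
$$R(M)\ge\frac{\ell}{\rho+T/g}.\tag{6}$$
For the same bound on $R_{\rm c}(M)$, it suffices to consider colourings with convex classes. If $D=0$ and $\rho\ge2$, one may drop the time $k=0$ from $\mathbb B$ and (5), and replace $\rho$ by $\rho-1$ in (6).

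We now construct the implementation used for the upper bounds. A few low-order digits of each reading determine $Hy$ accurately, provided that $Hy$ is known to be small. The event condition has to certify this although the readings themselves are large.

Let $\mathcal U:=\operatorname{im}F$ and $\mathcal V\supseteq\operatorname{im}[C\ D\ F]$ be subspaces spanned by integer vectors. Take $H$ with integer entries, such that some of its rows form a matrix $G$ with $\ker G=\mathcal V$. Fix integers $b\ge2$ and $h,g\ge1$, and a multiple $J$ of $h$ with $b^J\ge M$. The constants $c_0,m_0,c_1,\epsilon$ below are supplied by Lemma 7.

*Rounding.* To round a vector $\zeta$ whose blocks they hold, the sensors send $\lfloor\zeta\rfloor$ modulo $m_0$. All nodes find the lexicographically first integer vector $a$ with $|a|_\infty\le c_0-1$ and $H(\lfloor\zeta\rfloor-a)\equiv0\pmod{m_0}$. The result is $\lfloor\zeta\rfloor-a$, of which each sensor knows its block. Rounding fails if there is no such $a$.

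*Check.* A check is an exchange of at most $\kappa$ bits about $h$ integer vectors with entries of magnitude at most $2c_0b$, whose blocks the sensors hold. If all these vectors lie in $\mathcal V$, it must pass exactly when all lie in $\mathcal U$. The theorems below use two different checks.

*Event condition.* At threshold $\eta$, an event occurs unless all of the following hold:

1. Every sensor reports that $|y_i|\le b^J\eta/N$.
2. The roundings $Z^j$ of $y/(b^j\eta)$ succeed for $j=0,\dots,J$.
3. The digits $W^j:=Z^j-bZ^{j+1}$, $0\le j<J$, pass the check in consecutive groups of $h$.

*Threshold update.* Initially $\eta=1$. At each sampling time, $\eta$ is multiplied by $2^{-1/g}$ and then doubled until no event occurs.

*Transmission.* Put $\theta:=\epsilon/g$ and $m:=\lceil c_1/\theta\rceil$. The sensors send $Y:=\lfloor y/(\theta\eta)\rfloor$ modulo $m$. The controller takes the residues of $HY$ of least absolute value and multiplies them by $\theta\eta$. It feeds the result $\hat r$, in place of $Hy$, to a fixed stabilizing LTI controller of gain less than $\gamma$.

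**Lemma 7.** Let $\gamma>\gamma_{\rm cen}$. There are constants $c_0,m_0,c_1,\epsilon,c$, independent of $M,\nu,b,h,g,J$, such that for $b^h\nu\le\epsilon$ this implementation has gain at most $\gamma$ and rate at most
$$(1+1/g)\,(cJ+\kappa J/h)+c\log(2g).\tag{7}$$
If $\nu=0$, $Hy$ determines $x$, and $\gamma>\gamma_\tau$, then the bound can be divided by $\tau$.

The first theorem applies to arbitrary real sensor matrices.

**Theorem 8.** Let Assumption 4 hold.

(a) If $\gamma>\gamma_{\rm loc}$, then $R(M)\le R_{\rm c}(M)=O(1)$.

(b) If $\gamma<\gamma_{\rm loc}$, then $R(M)\to\infty$ as $M\to\infty$.

(c) If $\gamma_{\rm cen}<\gamma<\gamma_{\rm loc}$, then $R_{\rm c}(M)=\Theta(\log M)$. If also $N=2$, then $R(M)=\Theta(\log M)$.

Merging all sensors into one makes $\gamma_{\rm loc}$ equal to $\gamma_{\rm cen}$. The growth in (c) is therefore caused by decentralization alone. With three or more sensors, most of it can sometimes be avoided.

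**Theorem 9.** Let $C,D,F$ be rational. Suppose that there are rational symmetric matrices $Q_i$ with
$$\sum_{i=1}^Ny_i^{\mathrm T}Q_iy_i\ge0\ \text{ on }\operatorname{im}[C\ D\ F],\ \text{ with equality exactly on }\operatorname{im}F.\tag{8}$$
Then $R(M)=O(\sqrt{\log M})$ for every $\gamma>\gamma_{\rm cen}$.

The $Q_i$ are not required to be positive semidefinite. For an array with $N\ge3$, one can use $|y_1|^2-2|y_2|^2+|y_3|^2=2|s|^2$.

More generally, let $D=0$ and take $N\ge\binom{n+n_d+1}{2}$ rational scalar sensors in general position. Their squared readings span the quadratic forms in $(x,d)$, so $|Hy|^2$ has the form (8). Here $Hy$ determines $x$, and no sensor can cancel $d$ alone. Consequently, for every unstable plant satisfying Assumption 4 and every $\gamma$ above its state-feedback optimum, $R_{\rm c}(M)/R(M)\to\infty$.

For arrays the bounds match.

**Theorem 10.** Let Assumption 4 hold, and let the sensors be an array. As $M\to\infty$:

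(a) If $\gamma_{\rm cen}<\gamma<\gamma_{\rm loc}$, then $R(M)=\Theta(\log\chi_N(M))$.

(b) If $n=1$, $s=x$ and $\gamma_\tau<\gamma<\gamma_{\tau+1}$, then
$$R(M)=\frac1\tau\log\chi_N(M)+O(\log\log\chi_N(M)).\tag{9}$$

In (9), the dynamics decide how often the sensors must communicate, and the colouring number decides how much. The theorem also explains why Ramsey theory enters the proof of Theorem 8(b): for arrays, that statement is equivalent to van der Waerden's theorem.

**Corollary 11.** Let Assumption 4 and the hypotheses of Theorem 9 hold, with $\gamma_{\rm cen}<\gamma<\gamma_{\rm loc}$. There is no positive semialgebraic function $f$ and constant $c$ such that
$$c^{-1}\log f(M)-c\le R(M)\le c\log f(M)+c\quad\text{for all large }M.$$

Products of eigenvalue moduli, determinants of stabilizing Riccati solutions, and extremal determinants under LMIs of fixed size are all semialgebraic in the plant data. The corollary thus excludes the usual forms of a data-rate formula.

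## 4. Practical considerations

The checks use linear relations among the readings, which independent sensor noise destroys. The next result shows that the advantage over convex schemes fades only gradually with the noise level. The levels $\gamma_{\rm cen}$ and $\gamma_{\rm loc}$ still refer to $\nu=0$.

**Proposition 12.** Let Assumption 4 hold, let $\gamma_{\rm cen}<\gamma<\gamma_{\rm loc}$, and let $\nu>0$ be sufficiently small. Put $L:=\lceil1/\nu\rceil$. With limits as $M\to\infty$, and $c$ independent of $\nu$:

(a) $\liminf R_{\rm c}(M)/\log M\ge1/c$.

(b) Under the hypotheses of Theorem 9, $\limsup R(M)/\log M\le c/\sqrt{\log L}$.

(c) For an array,
$$\frac{\log(L/r_N(L))}{c\log L}\le\liminf\frac{R(M)}{\log M}\le\limsup\frac{R(M)}{\log M}\le\frac{c\log\chi_N(L)}{\log L}.$$

By (3), the quantities $\log(L/r_N(L))$ and $\log\chi_N(L)$ differ by $O(\log\log L)$. With noisy sensors, progression-free sets therefore control the coefficient of $\log M$.

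The implementation of Lemma 7 uses several exchanges within a sampling period, and the sensors must listen to them. We have not optimized its constants and claim no saving for moderate $M$.

## 5. Example

Consider the integrator $x(k+1)=x(k)+u(k)+w(k)$ with $z=(x,u)$, readings $y_i=(i-1)x+Md$, and $\gamma=3/2$. The law $u=-x$ has gain $\sqrt2$, so $\gamma_1<\gamma$. A law of period two started from rest applies $u(0)=u(1)=0$. The disturbance $w(0)=2$, $w(1)=1$ then gives $x(1)=2$ and $x(2)=3$, so $\gamma_2\ge\sqrt{13/5}>\gamma$.

Hence (9) holds with $\tau=1$. Theorem 8, together with (3) and the bounds on $r_N$ of Behrend [12], Rankin [18], and Kelley and Meka [19], gives the following rates.

| Sensors | Least number of bits per sample |
|---|---|
| Co-located | $O(1)$ |
| $N\ge2$, convex implementation | $\Theta(\log M)$ |
| $N=2$ | $\log M+O(\log\log M)$ |
| $N=3$ | between $c^{-1}(\log M)^{1/12}$ and $c(\log M)^{1/2}$ |
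| $N\ge4$ | unbounded, and $O\big((\log M)^{1/\lceil\log N\rceil}\big)$ |

Two sensors already determine $x$ and $d$ exactly, so a third adds no information. It nevertheless reduces the total communication by an unbounded factor.

## 6. Conclusion and future work

For plants satisfying Assumption 4, we have located the gain below which common interference forces an unbounded bit rate. We have shown that convex local event conditions can then be wasteful by an unbounded factor. For arrays, finding the order of the least rate is the same problem as finding the order of $\log\chi_N$.

The boundary values of $\gamma$ are not covered. It would also be useful to extend Theorem 9 to irrational sensor matrices, and to study randomized implementations whose gain is guaranteed only in expectation.

## Appendix. Proofs

Put $\sigma(x,u,w):=|\bar Cx+\bar Du|^2-\gamma^2|w|^2$ and $q(k):=|x(k)|+|\omega(k)|$. We use two published results and a small-gain estimate.

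**Lemma 13** (Gahinet and Apkarian [20]). Let $X\le S$ be positive definite quadratic forms. Suppose that for all $(x,w)\neq0$,
$$\min_u\,[\sigma(x,u,w)+X(Ax+Bu+Ew)]<X(x),\tag{10}$$
$$\sigma(x,0,w)+S(Ax+Ew)<S(x)\quad\text{if }C_rx+D_rw=0.\tag{11}$$
Then some LTI controller with input $C_rx+D_rw$ stabilizes the plant with gain less than $\gamma$.

Inequality (10) says that a linear map into the quotient by $\operatorname{im}[B^{\mathrm T}\ \bar D^{\mathrm T}]^{\mathrm T}$ is a strict contraction. The first LMI of [20] says the same of its adjoint.

**Lemma 14** (Gallai; see [17]). For each finite $P\subset\mathbb Z^N$ and each number of colours, there is $L$ such that every colouring of $\{1,\dots,L\}^N$ contains a monochromatic set $a+jP$ with an integer $j\ge1$.

**Lemma 15.** Consider a stabilizing LTI or periodic linear controller of gain $\gamma'<\gamma$, with an error $e$ added to its input. There is $\epsilon_0>0$ with the following property. If $\|e\|\le\text{const}+\epsilon_0\|q\|$ on every horizon, in both the $\ell_2$ and the $\ell_\infty$ norm, then the gain is at most $\gamma$ and bounded $\omega$ gives bounded $q$.

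*Proof.* Stability gives $\|q\|\le c(|x(0)|+\|\omega\|+\|e\|)$ in both norms. For $c\epsilon_0\le1/2$ it follows that $\|e\|\le\text{const}+2c\epsilon_0\|\omega\|$, where the constant may depend on $x(0)$. Insert this into $\|z\|_t\le c|x(0)|+\gamma'\|w\|_t+c\|e\|_t$ and take $\epsilon_0$ small. ∎

**Proof of Lemma 5.** (a) Suppose there is no hidden attack. By scaling, the minimum over $u$ of the left side of (4) is then nonpositive for every $\bar w$ that is hidden before time $\rho$.

Let $S_\rho(x)$ be the infimum of $-\sum_{k<\rho}\sigma$ over trajectories from $0$ to $x(\rho)=x$ with $u=0$ and $H_i(C_ix(k)+D_iw(k))=0$ for all $i$ and $k<\rho$. Such trajectories exist: use $w=E^{\mathrm T}(EE^{\mathrm T})^{-1}x$ in the last step, and note that $Dw=0$. Define also
$$X_T(x):=\sup_w\min_u\sum_{k<T}\sigma,\qquad x(0)=x,$$
where $w$ and $u$ range over sequences. Concatenating the two kinds of trajectory gives $0\le X_T\le S_\rho<\infty$. Thus both are quadratic forms, and the quadratic function $w\mapsto\min_u\sum_{k<T}\sigma$ is concave, being bounded above.

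Padding with zeros shows that $X_T$ is nondecreasing in $T$ and $S_\rho$ is nonincreasing in $\rho$. Their limits satisfy $X_1\le X\le S$, and $X_1$ is positive definite by Assumption 4. Appending one step to a trajectory shows that $S$ satisfies (11) with $\le$, for the measurement $(H_iy_i)_i$.

Fix $x$ and $w(0)$, and minimize $\sum_{k\le T}\sigma$ over $u(1),\dots,u(T)$. The resulting quadratic function is strongly convex in $u(0)$ and concave in $(w(1),\dots,w(T))$. The minimax theorem [21, Theorem 37.3] gives
$$\min_u\,[\sigma(x,u,w)+X_T(Ax+Bu+Ew)]\le X_{T+1}(x).$$
Since $\bar D^{\mathrm T}\bar D\succ0$, we may pass to the limit. So $X$ satisfies (10) with $\le$.

Let $\gamma'>\gamma$ and $1<\alpha<(\gamma'/\gamma)^2$. By Assumption 4, $|z|^2-\gamma'^2|w|^2<\alpha\sigma$ whenever $(x,w)\ne0$. Hence $\alpha X$ and $\alpha S$ satisfy (10) and (11) at level $\gamma'$. Lemma 13 yields $\gamma_{\rm loc}\le\gamma$, a contradiction.

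(b) Suppose there is no attack with delay $\rho$. Every state is reachable at time $\rho$ with $u=0$, so $X$ exists as in (a) and satisfies (10) with $\le$. Put
$$\Phi(x,u,w):=\sum_{k<\rho}\sigma+X(x(\rho)),\qquad x(0)=x.$$
The absence of attacks gives $\Phi(0,0,w)\le0$, so $\Phi$ is concave in $w$. It is strongly convex in $u$. The minimax theorem and $\rho$ applications of the inequality for $X$ give
$$\min_u\sup_w\Phi=\sup_w\min_u\Phi\le X(x).$$
The function $\sup_w\Phi$ is a quadratic form on a subspace and is infinite elsewhere, so its unique minimizer $u$ is linear in $x$. Repeating this law every $\rho$ samples gives $\sum_k\sigma\le X(x(0))$ over whole periods. The law is thus stabilizing with gain at most $\gamma$, which contradicts $\gamma<\gamma_\rho$. ∎

**Proof of Lemma 6.** Take an implementation of gain at most $\gamma$ and $x(0)=0$. We construct a bounded $\omega$ in blocks. Suppose it has been fixed before time $t$. The *probe* $d\in\mathbb B$ is the continuation that applies $d$, with $w=0$ and $v=0$, for $\rho$ samples. Colour $d$ by the bits sent during its probe.

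A given string fixes the inputs, and with these inputs the readings are affine in $d$. The probe produces that string exactly when each sensor's history is compatible with it. For a convex implementation, the colour classes are therefore convex.

*Case 1: some probe causes more than $\ell$ bits.* Apply it. This block has length $\rho$ and contributes at least $-\gamma^2$ to $\sum(|z|^2-\gamma^2|\omega|^2)$.

*Case 2: no probe does.* The strings are prefix-free, so there are at most $2^\ell$ colours. Take $\lambda,d^\pm,d_i^\pm,v^\pm$ as in (5). Consider the two continuations $(\pm\lambda\bar w,d^\pm,v^\pm)$ of length $T$, with $d^\pm$ and $v^\pm$ extended by zero.

During the first $\rho$ samples, both continuations produce the common string of the probes $d_i^\pm$. This follows by induction on the bits. As long as the bits agree with that string, so do the inputs. By linearity and (5), sensor $i$ then has the same readings as in the probe $d_i^\pm$, and it sends the same next bit.

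The output on the block is therefore $z^0\pm\lambda\bar z+z^\pm$. Here $z^0$ is the response to $x(t)$ and the first $\rho$ inputs, which does not depend on the sign. The term $\bar z$ is the response to $\bar w$, and $z^\pm$ is the response to the later inputs.

Let $\Pi$ be the orthogonal projection whose kernel consists of all responses to later inputs. By (4), $|\Pi\bar z|^2\ge1+\gamma^2|\bar w|^2$. Apply the continuation whose sign makes $\pm\langle\Pi z^0,\Pi\bar z\rangle\ge0$. Its output has energy at least $\lambda^2|\Pi\bar z|^2$, so the block contributes at least
$$\lambda^2-\lambda^2/2-\gamma^2\ge\gamma^2g.$$

The resulting $\omega$ is bounded because $\lambda\le\bar\lambda$. Suppose that $n_1$ and $n_2$ blocks of the two kinds end at time $t=\rho n_1+Tn_2$. Squaring the gain inequality gives $\gamma^2(gn_2-n_1)\le o(t)$. Hence $t\le(\rho+T/g)n_1+o(t)$. At least $\ell n_1$ bits have been sent, which proves (6).

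If $D=0$, then $w(t)$ does not affect the bits at time $t$, and $\bar y(0)=0$, $\bar z(0)=0$. Let a block consist of $w$ from time $t$ on, and of $d,v,z$ and the bits from time $t+1$ on. The same argument applies, with probes of length $\rho-1$. ∎

**Proof of Lemma 7.** *Rounding.* The integer points of $\mathcal U$ form a lattice of full rank in $\mathcal U$. Choose an integer $c_0$ such that $\lfloor\zeta\rfloor$ is within $c_0-1$ of this lattice, in the maximum norm, whenever $\operatorname{dist}(\zeta,\mathcal U)\le1$. Rounding succeeds for all such $\zeta$.

Every result $Z$ satisfies $|Z-\zeta|_\infty\le c_0$ and $HZ\equiv0\pmod{m_0}$. If $\zeta$ is within distance 1 of $\mathcal U$, then $HZ$ is bounded independently of $m_0$. If it is within distance 1 of $\mathcal V$, the same holds for $GZ$. For a large enough constant $m_0$, we obtain
$$\operatorname{dist}(\zeta,\mathcal U)\le1\Rightarrow Z\in\mathcal U,\qquad\operatorname{dist}(\zeta,\mathcal V)\le1\Rightarrow Z\in\mathcal V.\tag{12}$$
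Also $|W^j|_\infty\le c_0+bc_0\le2c_0b$, as the check requires.

*Events.* We have $\operatorname{dist}(y,\mathcal U)\le cq$ and $|y|\le cMq$. By (12) and $b^J\ge M$, there is a constant $c_2$ such that no event occurs if $\eta\ge c_2q$.

Conversely, suppose no event occurs, and put $\Delta:=\operatorname{dist}(y,\mathcal V)\le\nu q$. Since $|y|\le b^J\eta$, (12) gives $Z^J\in\mathcal U$. Let $j\le J$ be the least nonnegative multiple of $h$ with $b^j\eta\ge\Delta$. By (12), $Z^j,\dots,Z^J\in\mathcal V$. The checks then show that $W^j,\dots,W^{J-1}\in\mathcal U$, and so $Z^j\in\mathcal U$. Therefore
$$|Hy|\le cb^j\eta\le c\max\{\eta,b^h\Delta\}.\tag{13}$$

*Gain.* If $b^h\Delta\le\eta$, then (13) gives $|HY|_\infty\le c/\theta$, for $\epsilon\le1$. This is less than $m/2$ for a large enough constant $c_1$. Hence $\hat r=\theta\eta HY$ and $|\hat r-Hy|\le c\theta\eta$. If $b^h\Delta>\eta$, then both $|\hat r|\le c\eta$ and $|Hy|$ are at most $cb^h\Delta$. In either case, the error $e:=\hat r-H(Cx+Dw)$ satisfies
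$$|e|\le c\theta\eta+cb^h\nu q.$$

Only thresholds below $c_2q(k)$ are doubled, so
$$\eta(k)\le2^{-1/g}\eta(k-1)+2c_2q(k).$$
Since $1-2^{-1/g}\ge1/(2g)$, we get $\|\eta\|\le2g+4gc_2\|q\|$ in both norms. Thus $\|e\|\le\text{const}+c\epsilon\|q\|$, and Lemma 15 applies for small $\epsilon$.

*Rate.* For bounded $\omega$, the threshold is bounded above. The number of doublings in the first $t$ samples is $t/g+\log\eta(t-1)$. The event condition is therefore evaluated at most $1+1/g$ times per sample in the long run. Each evaluation costs at most $cJ+\kappa J/h$ bits, and each transmission costs at most $c\log(2g)$. This proves (7).

For the last claim, use a $\tau$-periodic law of gain less than $\gamma$, and run the whole mechanism only at multiples of $\tau$. ∎

**Proof of Theorem 8.** (a) Put $r_i:=H_iy_i$ and $\eta_i(-1):=1$. Let $\eta_i(k)$ be the least power of two that is at least $\eta_i(k-1)/2$ and for which all entries of $r_i(k)$ lie in $[-\eta_i(k),\eta_i(k))$. Sensor $i$ sends $1+\log(\eta_i(k)/\eta_i(k-1))$ in unary. It then sends $\lfloor2^\beta r_i(k)/\eta_i(k)\rfloor$, for a fixed integer $\beta\ge1$. Each message corresponds to a half-open cube of values of $r_i$, so the implementation is convex.

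The quantization error is at most $c2^{-\beta}\eta_i$, and $\eta_i(k)\le\eta_i(k-1)/2+2|r_i(k)|$. Since $|r_i|\le cq$, Lemma 15 applies for a constant $\beta$. The unary lengths telescope and average at most two bits per sensor. The rate is thus $O(\beta)$.

(b) Take a hidden attack from Lemma 5, and fix $\ell$. Let $L$ be given by Lemma 14 for $\lfloor2^\ell\rfloor$ colours and $P=\{0,\pm e_1,\dots,\pm e_N\}$, where the $e_i$ are the unit vectors. For large $M$, the map
$$a\mapsto\frac{2\gamma}{M}\sum_ia_ip_i$$
takes $\{1,\dots,L\}^N$ into $\mathbb B$. Pull back a colouring of $\mathbb B$ along this map. A monochromatic set $a+jP$ gives (5) with $\lambda=2\gamma j\in[2\gamma,2\gamma L]$, where $d^+=d^-$ is the image of $a$. Lemma 6 with $g=1$ gives $R(M)\ge\ell/(\rho+T)$ for large $M$, and $\ell$ was arbitrary.

(c) For the upper bound, use the quantizer of (a) with $r_i=y_i$ and $\beta=\log M+O(1)$, and apply $H$ at the controller. Lemma 15 applies because $|y|\le cMq$.

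For the lower bound, partition $\mathbb B$ into at most $2^\ell$ convex sets. One of them has at least a fraction $2^{-\ell}$ of the volume. By John's theorem it contains an ellipsoid of volume at least $2^{-\ell}/c$. All semi-axes are at most 1, so the ellipsoid contains a ball of radius $2^{-\ell}/c$, centred at some $d^0$. For a suitable $\ell=\log M-O(1)$, this ball contains all the points $d^0\pm2\gamma p_i/M$. Lemma 6 gives $R_{\rm c}(M)\ge\ell/(\rho+T)$.

Finally, let $N=2$. Consider the points $\pi(a):=2\gamma a(p_2-p_1)/M$ for $1\le a\le\lfloor M/c\rfloor$. If there are fewer colours than indices, some $a<a'$ receive the same colour. Put
$$\lambda:=2\gamma(a'-a),\qquad d^+:=\pi(a)-\lambda p_1/M,\qquad d^-:=\pi(a')+\lambda p_1/M.$$
For large $c$, all these points lie in $\mathbb B$. Each point $d^\pm\pm\lambda p_i/M$ equals $\pi(a)$ or $\pi(a')$. Lemma 6 therefore applies to all colourings, with $\ell=\log M-O(1)$. ∎

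**Proof of Theorem 9.** Take $\mathcal V=\operatorname{im}[C\ D\ F]$, and scale the $Q_i$ by a common positive factor to make them integer. To check a group of digits, sensor $i$ sends the integer $\sum_j(W_i^j)^{\mathrm T}Q_iW_i^j$. The check passes if these $N$ integers sum to zero.

If all digits lie in $\mathcal V$, then by (8) each contributes a nonnegative amount to the total. That amount vanishes exactly when the digit lies in $\mathcal U$. So this is a check, with $\kappa=O(\log(hb))$. Apply Lemma 7 with $J=h=\lceil\sqrt{\log M}\rceil$, $b=2^h$ and $g=1$. ∎

**Proof of Theorem 10.** Put $\Lambda:=\log\chi_N(M)$, which tends to infinity, and $g:=\lceil\Lambda\rceil$.

*Upper bounds.* Let $\mathcal V$ consist of all vectors $(a+(i-1)s)_i$ with $a,s\in\mathbb R^{n_d}$. Then $\mathcal U$ consists of those with $s=0$. Take $h=1$. By (3), the integers in $[-2c_0b,2c_0b]$ have a progression-free colouring with at most $5c_0\chi_N(b)$ colours.

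Sensor 1 sends the colours of its $n_d$ entries, and every other sensor says whether its own colours agree. For a digit in $\mathcal V$, each coordinate forms an arithmetic progression across the sensors. This progression is monochromatic exactly when it is constant. We thus have a check with
$$\kappa=n_d\log\chi_N(b)+O(1).\tag{14}$$
Lemma 7 with $b=M$ and $J=1$ gives $R(M)\le n_d\Lambda+O(\log\Lambda)$. In case (b), $n_d=1$ and the bound is divided by $\tau$.

*Lower bounds.* For an array every attack is hidden, with $p_i=(i-1)\bar s$, where $\bar s$ lists the values of $s$ before time $\rho$. Fix an integer $c_3\ge\max\{1,2\gamma|\bar s|\}$, and put $M':=\lfloor M/(c_3g)\rfloor$. Give $a\in\{1,\dots,M'\}$ the colour of $2\gamma ga\bar s/M\in\mathbb B$.

With fewer than $\chi_N(M')$ colours, there is a monochromatic progression $a,a+j,\dots,a+(N-1)j$ with $j\ge1$. Let $d^+$ and $d^-$ be the images of its first and last terms. Reading the progression forwards and backwards gives (5) with $\lambda=2\gamma gj$.

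Lemma 6 therefore applies with $\ell=\log\chi_N(M')-1$. By (3), for large $M$,
$$\chi_N(M)\le\chi_N(2c_3gM')\le2c_3g\,\chi_N(M').$$
Hence $\ell\ge\Lambda-O(\log\Lambda)$, and $R(M)\ge\Lambda/\rho-O(\log\Lambda)$.

For (a), use the attack of Lemma 5(a). For (b), Lemma 5(b) provides an attack with $\rho=\tau+1$. Since $D=0$, the last part of Lemma 6 replaces $\rho$ by $\tau$. ∎

**Proof of Corollary 11.** A positive semialgebraic function of one variable is asymptotic to $aM^\alpha$ for some $a>0$ and rational $\alpha$. If $\alpha>0$, the left inequality contradicts Theorem 9. If $\alpha\le0$, the right inequality contradicts Theorem 8(b). ∎

**Proof of Proposition 12.** (a) The lower bound for convex implementations in Theorem 8(c) uses $v^\pm=0$, so it holds unchanged.

(b) Use the check from Theorem 9 with
$$h=\big\lfloor\sqrt{\tfrac12\log(1/\nu)}\big\rfloor,\qquad b=2^h,\qquad J=h\lceil(\log M)/h^2\rceil,\qquad g=1.$$
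Then $b^h\nu\le\sqrt\nu\le\epsilon$, and (7) is $O(h+(\log M)/h)$.

(c) For the upper bound, use (14) with $h=g=1$, $b=\lfloor\nu^{-1/2}\rfloor$ and $J=\lceil\log M/\log b\rceil$.

For the lower bound, take $\bar s$ and $c_3$ as in the proof of Theorem 10. Fix an integer $c_4\ge\max\{1,\gamma\sqrt{2N}|\bar s|\}$, and put
$$K:=c_4L,\qquad I:=\left\lfloor\frac{\log(M/c_3)}{\log(KL)}\right\rfloor.$$
Give each integer $0\le a<(KL)^I$ the colour of $\pi(a):=2\gamma a\bar s/M\in\mathbb B$.

If there are fewer than $(L/r_N(L))^I$ colours, one class has more than $(Kr_N(L))^I$ elements. Write its elements with $I$ digits in base $KL$. Some string of leading digits, possibly empty, is followed by more than $Kr_N(L)$ different next digits. More than $r_N(L)$ of these are congruent modulo $K$. They therefore contain an $N$-term progression with difference $j\ge K$.

Let $P$ be the place value of that digit. The class then contains numbers
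$$a_i=a+(i-1)jP+\varepsilon_i,\qquad0\le\varepsilon_i<P,\quad a\ge0.$$
Put $\lambda:=2\gamma jP\in[2\gamma,2\gamma M]$, $d^+:=\pi(a)$, $d_i^+:=\pi(a_i)$ and $v_i^+:=2\gamma\varepsilon_i\bar s/\nu$. Equation (5) holds with the plus sign, and
$$\gamma|v^+|\le\frac{\gamma\sqrt N|\bar s|}{K\nu}\,\lambda\le\frac\lambda{\sqrt2}.$$
For the minus sign, take $d^-:=\pi(a+(N-1)jP)$, $d_i^-:=d^+_{N+1-i}$ and $v_i^-:=v^+_{N+1-i}$. Lemma 6 with $g=1$ and $\ell=I\log(L/r_N(L))-1$ completes the proof, since $\log(KL)=O(\log L)$. ∎
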